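# PATIENT RECURSIVE CONTRACTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We obtain a diffusion limit for efficient contracts among any number of agents with private information and limited commitment. The environment is repeated, with finitely many outcomes and free disposal of utility. The first-best frontier is smooth and curved, and conditions of the folk-theorem type hold. As the discount factor $\beta$ tends to one, every contract that is efficient after all histories has the same limiting dynamics on the time scale $(1-\beta)^{-2}$: the Pareto weights follow a driftless diffusion, reflected by the participation constraints. A static quadratic program gives its covariance and, at interior weights, the leading term of the welfare loss. If the diffusion is non-degenerate, the long-run distribution of welfare has a limit that does not depend on the initial weights. For ex ante identical agents with exponential utility and independent hidden incomes, this limit is the uniform distribution over divisions of the surplus.

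## 1 Introduction

Time-varying Pareto weights are a standard way to describe dynamic contracts. Marcet and Marimon (2011, 2019) show that the multipliers of forward-looking constraints can be accumulated into such weights, and that the planner's problem then satisfies a saddle-point functional equation (**SPFE**). They read the path of the weights as the evolution of the distribution of wealth, and they name private information as a main direction for further work.

The functional equation has since been extended to private information. It does not say, however, how large the multipliers are, since they depend on the unknown value function. Thus it leaves open how inequality evolves when many agents must be induced both to behave well and to stay. For patient agents, the folk theorem says that any individually rational point of the first-best frontier can be approached at date zero. It does not say where the contract goes afterwards.

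In this paper we answer this question for repeated environments with a smooth first-best frontier. Under assumptions **A1–A4** below, and for contracts that are efficient after every history, the limiting law of motion is

$$d\mu=\Sigma(\mu)^{1/2}\,dB+d\Gamma .$$

Here $\Gamma^i$ increases only when agent $i$ is at her outside option, and $\Sigma$ is computed from the *static* first-best problem. No dynamic program has to be solved, whatever the number of agents.

There are three steps. Theorem 1 reduces **SPFE** to a quadratic program (**QP**), which gives the exact welfare loss of order $1-\beta$ at interior weights. Theorem 2, the main result, proves convergence to the reflected diffusion (**RD**). Theorem 3 adds a non-degeneracy assumption and exchanges the limits $t\to\infty$ and $\beta\to1$.

As an application, consider $n$ ex ante identical agents with exponential utility, independent hidden incomes and autarky as the outside option. In the patient limit, all divisions of the gains from risk sharing are equally likely in the long run. This prediction depends neither on risk aversion, nor on the distribution of income, nor on the initial agreement.

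The multipliers are essential to the argument. Inequality builds up over $(1-\beta)^{-2}$ periods, and dates that distant have exponentially small weight in welfare. A nearly optimal contract therefore tells us nothing about them. What identifies the drift is the exact martingale property of the weights. The main difficulty lies at the participation constraints, where the supporting weights need not be close to first-best weights, or even unique.

We do not consider physical state variables or persistent private information. Section 2 presents the formulation and Section 3 the applications. Sections 4 and 5 contain the theory, and Section 6 discusses earlier work. Auxiliary proofs are in the Appendix.

## 2 Formulating patient contracts as reflected diffusions

There are $n\ge2$ agents, and $\varepsilon\equiv1-\beta$. In each period the planner publicly draws an *action* $a$ from a finite set $A$, such as a profile of recommended efforts. A public outcome $y$ in a finite set $Y$, consisting of reports and signals, then occurs with probability $p(y|a)$.

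There is a finite set $J$ of unobserved deviations. Deviation $j$ is available to agent $i(j)$ and changes the law of the outcome to $p_j(\cdot|a)$. With $e_i$ the $i$-th unit vector, let

$$\ell_j(y)=\Big(1-\frac{p_j(y|a)}{p(y|a)}\Big)e_{i(j)},\qquad\text{so that } \mathrm E\,\ell_j=0 .$$

Along with $a$, the planner chooses a rule that allocates resources as a function of $y$. We record only its *terms* $(g,d)\in C(a)\subset R^n\times R^J$. Here $g$ is the vector of expected current utilities and $d_j$ is the current gain from deviation $j$. After the outcome the planner may impose utility penalties $b\in R^n_+$; that is, utility is freely disposable.

A *contract* specifies these choices after every public history. Its continuation values, after and before the penalty, are

$$v_t=\mathrm E_t\sum_{u=0}^\infty\beta^u(\varepsilon g_{t+u}-\beta b_{t+u+1}),\qquad w_{t+1}=v_{t+1}-b_{t+1}.\tag{1}$$

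Agents may leave between periods, and outside options are normalized to zero. For $\mu\in R^n_+$ the planner's problem is

$$\mathbf{PP}_\mu\qquad W(\mu)=\max\ \mu\cdot v_0$$

$$\text{s.t.}\quad \beta\,\mathrm E_t[\ell_j\cdot w_{t+1}\mid a_t]\ge\varepsilon d_{j,t},\qquad j\in J,\ t\ge0,\tag{2}$$

$$w_{t+1}\ge0,\qquad t\ge0.\tag{3}$$

Attaching multipliers $\gamma$ to (2) and $\lambda(y)$ to (3) leads to

$$\mathbf{SPFE}\qquad W(\mu)=\max_{a}\ \inf_{\gamma,\lambda\ge0}\ \max_{(g,d)\in C(a)}\big\{\varepsilon(\mu\cdot g-\gamma\cdot d)+\beta\,\mathrm E\,W(\mu')\big\},$$

$$\mu'(y)=\mu+\xi(y)+\lambda(y),\qquad \xi=\sum_j\gamma_j\ell_j .\tag{4}$$

We use this equation only in the form proved in Lemma 1. In (4), private information contributes the mean-zero term $\xi$, and limited commitment the upward push $\lambda$.

Let $W^0(\mu)$ be the first-best value, the maximum of $\mu\cdot g$ over all actions and terms. Under our assumptions it is attained by an action $a^*$ and terms $(\omega(\mu),d(\mu))$, where $\omega=\nabla W^0$. Let $H=D^2W^0$. From now on $p$, $\ell_j$ and one-period expectations refer to $a^*$ unless another action is named. The static problem that replaces **SPFE** is

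$$\mathbf{QP}_\mu\qquad \kappa(\mu)=\max_{\gamma\ge0}\Big\{\gamma\cdot d(\mu)-\tfrac12\mathrm E\big[\xi\cdot H(\mu)\xi\big]\Big\},\qquad\xi=\sum_j\gamma_j\ell_j .$$

Its optimal $\xi$ is unique, and we denote it by $\xi^*(\mu,y)$.

Finally, let $B=(B^y)_{y\in Y}$ be a Brownian motion with covariance matrix $\mathrm{diag}(p)-pp^\top$. The limiting law of motion is

$$\mathbf{RD}\qquad d\mu_t=\sum_y\xi^*(\mu_t,y)\,dB^y_t+d\Gamma_t,\qquad\omega(\mu_t)\ge0 .$$

Each $\Gamma^i$ is continuous and non-decreasing, starts at zero, and increases only when $\omega^i(\mu_t)=0$. The covariance matrix of the Introduction is $\Sigma=\mathrm E[\xi^*\xi^{*\top}]$.

## 3 Some applications

We illustrate the results before proving them. The claims about our assumptions made in this Section are verified in Appendix D.

### 3.1 Independent signals

Suppose that $y=(y_1,\dots,y_n)$ has independent components, and that agent $i$'s deviations affect only $y_i$. Let $\tau_i(\mu)$ be the smallest standard deviation of a utility transfer, contingent on $y_i$, that deters all of her deviations from the first best. Then **QP** and **RD** become

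$$\kappa(\mu)=\sum_i\frac{\tau_i(\mu)^2}{2H_{ii}(\mu)},\qquad d\mu^i=\frac{\tau_i(\mu)}{H_{ii}(\mu)}\,d\widetilde B^i+d\Gamma^i,\tag{5}$$

with independent standard Brownian motions $\widetilde B^i$. An agent's weight is volatile when her incentive problem is severe and when her first-best utility responds little to her weight.

With two agents, put $r=\log(\mu^1/\mu^2)$ and $\sigma_i(r)=\tau_i/(\mu^iH_{ii})$. Then $r$ is a reflected diffusion on the individually rational interval. If $\sigma_1^2+\sigma_2^2>0$ there, its stationary density is proportional to

$$\frac1{\sigma_1^2+\sigma_2^2}\exp\Big(-\int^r\frac{\sigma_1^2-\sigma_2^2}{\sigma_1^2+\sigma_2^2}\Big).$$

### 3.2 Risk sharing with hidden incomes and limited commitment

Consider an $n$-agent version of the economy of Green (1987). Utility is $-e^{-\alpha c}$. Incomes $y_i$ are privately observed and i.i.d. across agents and dates, with a finite support that has at least two points. Transfers depend on reports, sum to at most zero, and lie in $[-M,M]$ for a sufficiently large $M$. The outside option is autarky.

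The first best gives agent $i$ the average income $\bar y$ plus the constant

$$x^i=\frac1\alpha\Big(\log\mu^i-\frac1n\sum_k\log\mu^k\Big).$$

Her certainty-equivalent gain over autarky is $x^i+\bar x$, where

$$\bar x=\frac1\alpha\log\frac{\mathrm E\,e^{-\alpha y_1}}{\mathrm E\,e^{-\alpha\bar y}}>0.$$

Individual rationality confines $x$ to the simplex $\{x:\sum_i x^i=0,\ x^i\ge-\bar x\}$.

In this economy (5) reads $d\mu^i=\nu\mu^i\,d\widetilde B^i+d\Gamma^i$ for a constant $\nu>0$. Let $\Pi$ be the orthogonal projection on $\{\sum_i x^i=0\}$. The Itô drifts of the $\log\mu^i$ are equal, so

$$\alpha\,dx=\nu\,\Pi\,d\widetilde B+\sum_i\Pi e_i\,\frac{d\Gamma^i}{\mu^i}.$$

The vector $\Pi e_i$ is the inward normal to the face $x^i=-\bar x$. Hence $x$ is a Brownian motion with normal reflection in the simplex, and its stationary law is uniform (Bass and Hsu, 1991). Theorem 3 gives the following result.

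**Corollary 1.** In this economy take, for each $\beta$ close to one, any contract that is efficient after every history. Let $\mathbf s_t$ be the agents' shares in the sum of their certainty-equivalent gains at date $t$. For every continuous $f$ on the unit simplex,

$$\lim_{\beta\to1}\ \limsup_{t\to\infty}\Big|\mathrm Ef(\mathbf s_t)-\int f\,d\,\mathrm{Unif}\Big|=0 .$$

Under the limiting law each share is Beta$(1,n-1)$, and the expected Gini coefficient of the gains is $(n-1)/2n$. For large $n$ an agent's gain, relative to the mean, is approximately exponential. If incomes were observable, any individually rational first-best division could instead be kept forever.

## 4 The relationship between SPFE, QP and RD

### 4.1 Basic structure

Let $U$ be the set of vectors weakly dominated by the value of some contract that satisfies (2) and (3). Then $W$ is the support function of $U$. Throughout, histories are those of positive probability.

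A feasible contract is *efficient* if $v_0\ge0$ and $v_t$ lies on the boundary of $U$ after every history. The continuation of an efficient contract is efficient.

Let $V$ be the set of vectors weakly dominated by a convex combination of current payoffs $g$. Then $U\subset V$, and

$$L\equiv W^0-W\ge0$$

is the welfare loss. Put $V_+=V\cap R^n_+$, and let $D=\partial V\cap R^n_+$ be the individually rational first-best frontier. With $\Delta$ the unit simplex, its supporting weights are

$$\Theta=\{\theta\in\Delta:\ \theta\cdot v=W^0(\theta)\text{ for some }v\in D\}.$$

Solutions of **RD** are required to be non-zero and to lie in the cone generated by $\Theta$.

A transfer scheme $z:Y\to R^n$ *enforces* $d$ if $\mathrm Ez=0$ and $\mathrm E[\ell_j\cdot z]\ge d_j$ for all $j$. It does so *strictly* if all these inequalities are strict. Let $S$ be the span of the functions $\ell_j$. It is a product $S_1\times\dots\times S_n$, where $S_i$ is a space of real functions on $Y$.

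### 4.2 Assumptions and existence of efficient contracts

**A1.** Each $C(a)$ is compact and convex, $p(y|a)>0$ for all $y$ and $a$, and $0$ is an interior point of $V$.

**A2.** $\Theta$ lies in an open cone $N\subset R^n_{++}$ on which the following hold. **(a)** $\mu\cdot g$ has a unique maximizer over actions and terms; its action $a^*$ does not depend on $\mu$, and $d(\mu)$ is locally Lipschitz. **(b)** $W^0$ is $C^4$ and $H$ has rank $n-1$.

**A3.** **(a)** For each $\theta\in\Theta$, some $z$ strictly enforces $d(\theta)$. **(b)** $S_1\cap\dots\cap S_n=\{0\}$.

**A4.** For each $\theta\in\Delta\setminus\Theta$ there are $(g,d)\in C(a^*)$ and a scheme $z$ enforcing $d$ such that

$$\theta\cdot g-\max_y\theta\cdot z(y)>\max_{v\in D}\theta\cdot v .$$

Assumption **A2** says that the relevant part of the frontier is smooth and curved, and that one effort profile is efficient along all of it. Assumption **A3(b)** is weaker than the identifiability of a single pair of agents. It is automatic if some party has no deviations.

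Assumption **A4** is a condition on the score of Fudenberg and Levine (1994), with the action fixed at $a^*$. In pure hidden-information problems with independent private values, **A3(b)** and **A4** always hold. We assume neither that optimal contracts are unique nor that $W$ is differentiable.

**Proposition 1.** Assume **A1–A4**. Any compact subset of the interior of $V_+$ is contained in $U$ for $\beta$ close to one. The set $U$ is closed and convex, and each Pareto optimal $v\ge0$ in $U$ is the value of an efficient contract.

**Proof:** See Appendix A.

In the rest of this Section **A1–A4** hold and $\beta$ is close to one. The letters $c$ and $C$ denote positive constants that depend only on the one-period environment. We write $|\cdot|$ for the Euclidean norm and $\mathbf 1=(1,\dots,1)$.

We shrink $N$ so that **A3(a)** holds on it, and fix a compact neighborhood $K$ of $\Theta$ in $N\cap\Delta$. Appendix B proves the following facts for $\theta,\tilde\theta\in K$.

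**F1.** For $u$ in a bounded subset of $V$, $\ W^0(\theta)-\theta\cdot u\ge c|u-\omega(\theta)|^2$. If $g$ is a payoff of an action other than $a^*$, then $W^0(\theta)-\theta\cdot g\ge c$.

**F2.** $\Phi(\theta,\tilde\theta)\equiv(\theta-\tilde\theta)\cdot(\omega(\theta)-\omega(\tilde\theta))\ge c|\theta-\tilde\theta|^2$. The map $\omega$ is bi-Lipschitz on $K$ and sends $\Theta$ onto $D$.

**F3.** $\nabla_\theta\Phi\cdot(e_i-\theta)\le2(\omega^i(\theta)-\omega^i(\tilde\theta))+C\Phi$.

**F4.** $\langle\xi,\xi'\rangle\equiv\mathrm E[\xi\cdot H(\theta)\xi']$ is an inner product on $S$. Its norm $\|\cdot\|$ is equivalent to $\max_y|\xi(y)|$, uniformly on $K$. The solution $\xi^*$ is Lipschitz on $K$ and homogeneous of degree one. It has multipliers $\gamma^*$ that are bounded on $K$, and

$$\langle\ell_j,\xi^*\rangle\ge d_j(\theta),\qquad\gamma^*\cdot d(\theta)=\|\xi^*\|^2=2\kappa(\theta).$$

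We now attach co-states to an arbitrary efficient contract.

**Lemma 1.** Let $\theta_t\in\Delta$ support $U$ at $v_t$, and suppose that $a^*$ is drawn at date $t$. There are $\gamma,\lambda\ge0$ such that $\lambda(y)\cdot w_{t+1}(y)=0$, the vector $\mu'=\theta_t+\xi+\lambda$ is non-negative, $\mu'\cdot v_{t+1}=W(\mu')$, and

$$W(\theta_t)\ge\varepsilon(\theta_t\cdot g-\gamma\cdot d)+\beta\,\mathrm EW(\mu')\qquad\text{for all }(g,d)\in C(a^*).\tag{6}$$

**Proof:** The value conditional on each action drawn belongs to $U$. Hence each of these values attains $W(\theta_t)$. The chosen $(g,d,w)$ therefore maximizes $\theta_t\cdot(\varepsilon g+\beta\mathrm Ew)$ over the convex set $C(a^*)\times U^Y$, subject to (2) and (3).

Slater's condition holds. Indeed, take first-best terms with a strictly enforcing $z$, and $w=v^\circ+\varepsilon z/\beta$ with $v^\circ$ interior to $V_+$; then $w(y)\in U$ by Proposition 1.

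So there are complementary multipliers for which the chosen point maximizes $\varepsilon(\theta_t\cdot g-\gamma\cdot d)+\beta\mathrm E[\mu'\cdot w]$ on $C(a^*)\times U^Y$, with value $W(\theta_t)$. Free disposal gives $\mu'\ge0$, and (6) follows. Finally, $W(\mu')=\mu'\cdot w_{t+1}\le\mu'\cdot v_{t+1}\le W(\mu')$. ■

Let $\theta_0\in\Delta$ be any vector supporting $U$ at $v_0$. If $a_t=a^*$ and $\mu'\ne0$, set $\theta_{t+1}=\mu'/(\mathbf 1\cdot\mu')$. Otherwise let $\theta_{t+1}\in\Delta$ be any vector supporting $U$ at $v_{t+1}$.

**Lemma 2.** There is $\eta=\eta(\beta)\to0$ such that every point of $D$ is within $\eta$ of $U$, and the following hold at every history of every efficient contract.

*i)* There are $m_t\in\Theta$ and $s\ge0$ with $|v_t-\omega(m_t)|\le\eta$, $\mathbf 1\cdot s\le1$, $s^i=0$ unless $v^i_t\le\eta$, and

$$\Big|m_t-\theta_t-\sum_is^i(e_i-\theta_t)\Big|\le\eta.\tag{7}$$

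*ii)* $|w_{t+1}-v_t|\le\eta$ and $|v_{t+1}-v_t|\le\eta$.

*iii)* Let $\bar t=t+\lceil1/\varepsilon\rceil$. For every stopping time $\tau\in[t,\bar t\,]$, $\ \mathrm E_t|v_\tau-v_t|^2\le\eta$. The expected number of dates in $[t,\bar t)$ with an action other than $a^*$ is at most $\eta/\varepsilon$.

**Proof:** The first claim follows from Proposition 1.

*i)* Let $\beta\to1$, and consider boundary points of $U$ that are at least $-C\varepsilon\mathbf 1$, together with supporting vectors in $\Delta$. By Proposition 1, any limit $(v,\theta)$ of such pairs has $\theta$ supporting $V_+$ at $v$. Hence $v\in D$, and $v=\omega(m)$ for a unique $m\in\Theta$.

The normal cone of $V_+$ is the sum of those of $V$ and $R^n_+$. Thus $\theta+\tilde s=(1+\mathbf 1\cdot\tilde s)m$ for some $\tilde s\ge0$ with $\tilde s\cdot v=0$. With $s=\tilde s/(1+\mathbf 1\cdot\tilde s)$, the left side of (7) vanishes in the limit. Compactness gives the uniform statement.

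*ii)* Fix an action that is drawn, and let $u$ be the midpoint of $v_t$ and its conditional value $\varepsilon g+\beta\mathrm Ew$. The vector $\theta_t$ supports $U$ at $u$, and $u\ge-C\varepsilon\mathbf 1$. So $u$ is within $o(1)$ of $\omega(m)$ for some $m\in\Theta$.

The affine function $G(v)=W^0(m)-m\cdot v$ is non-negative on $V$ and is $o(1)$ at $u$. Now $u$ is a convex combination of $v_t$, $g$ and the $w(y)$, in which the weights of $v_t$ and of each $w(y)$ are bounded away from zero. Hence $G(v_t)$, $G(w(y))$ and $G(v_{t+1})\le G(w(y))$ are all $o(1)$. Apply **F1**.

*iii)* Take $m=m_t$ in $G$. By (1) and optional stopping,

$$o(1)=G(v_t)\ge\mathrm E_t\Big[\sum_{u=t}^{\tau-1}\varepsilon\beta^{u-t}G(g_u)+\beta^{\tau-t}G(v_\tau)\Big].$$

Since $\beta^{\bar t-t}\ge c$, both claims follow from **F1**. ■

We record three consequences. First, if $v_t^k>\eta$ then $s^k=0$, and (7) gives

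$$\theta_t^k\ge c,\qquad \frac{\theta^i_t}{\theta^k_t}\le \frac{m^i_t}{m^k_t}+C\eta\quad\text{for all }i.\tag{8}$$

Second, since $0\notin D$, some agent $k$ always has $v_t^k\ge c$. Suppose that $v_t^k>2\eta$ and $a_t=a^*$, so that $\lambda^k=0$. Define

$$r_t=\theta_t/\theta^k_t,\qquad q=\mu'^k/\theta^k_t,\qquad Z=\mu'-q\theta_t.$$

By (8) at date $t+1$, $q(y)=0$ implies $\mu'(y)=0$. Therefore

$$q\ge0,\qquad \mathrm Eq=1,\qquad Z=q\,\theta_t^k\,(r_{t+1}-r_t),\qquad\mathrm EZ=\mathrm E\lambda\ge0.\tag{9}$$

Third, let $\theta\in K$ support $U$ at $u$, and let $\bar\theta$ be a nearest point of $\Theta$. Then $L(\theta)\le W^0(\theta)-\theta\cdot\omega(\bar\theta)+\eta$. By **F1** and Taylor's formula,

$$c|u-\omega(\theta)|^2\le L(\theta)\le C\,\mathrm{dist}(\theta,\Theta)^2+\eta.\tag{10}$$

In particular, by **F2**, $|\theta_t-m_t|\le C(\mathrm{dist}(\theta_t,\Theta)+\sqrt\eta)$ whenever $\theta_t\in K$.

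### 4.3 The relationship between SPFE and QP

Let $\Theta^\circ=\{\theta\in\Theta:\omega(\theta)\gg0\}$.

**Theorem 1 (SPFE $\Longrightarrow$ QP).** Assume **A1–A4**. As $\beta\to1$, uniformly on compact subsets of $\Theta^\circ$,

$$W(\theta)=W^0(\theta)-(1-\beta)\kappa(\theta)+o(1-\beta).$$

The proof rests on two lemmas. Both remain valid at the boundary of $\Theta$, which is what Theorem 2 will require.

**Lemma 3.** $L(\theta)\ge\varepsilon(\kappa(\theta)-o(1))$, uniformly on $K$.

**Proof:** Fix $\theta_0\in K$. We may suppose that $L(\theta_0)\le\varepsilon\kappa(\theta_0)$. Let $\phi(\theta)=\sqrt\varepsilon\,|\theta-\theta_0|^2$ on $\Delta$, and extend $\phi$ homogeneously of degree one. Let $\theta$ minimize $L+\phi$ on a compact neighborhood of $K$ in $N\cap\Delta$. Facts **F1–F4** hold on that neighborhood as well. Then

$$L(\theta)\le L(\theta_0)\le C\varepsilon,\qquad|\theta-\theta_0|^2\le C\sqrt\varepsilon .$$

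Take an action, terms and continuation values that attain $W(\theta)$. From $W(\theta)\le\varepsilon\,\theta\cdot g+\beta W(\theta)$ we get $\theta\cdot g\ge W^0(\theta)-C\varepsilon$. By **A2(a)** and compactness, the action is $a^*$ and $d=d(\theta)+o(1)$.

Add the constraints (2), weighted by $\varepsilon\gamma^*$, to the objective. With $\mu'=\theta+\varepsilon\xi^*$, this gives

$$W(\theta)\le\varepsilon W^0(\theta)-2\varepsilon^2\kappa(\theta)+\beta\,\mathrm EW(\mu')+o(\varepsilon^2).$$

Since $\mathrm EW^0(\mu')=W^0(\theta)+\varepsilon^2\kappa(\theta)+o(\varepsilon^2)$, it follows that

$$L(\theta)\ge\varepsilon^2\kappa(\theta)+\beta\,\mathrm EL(\mu')-o(\varepsilon^2).$$

Minimality, homogeneity and $\mathrm E[\mathbf 1\cdot\mu']=1$ imply $\mathrm E(L+\phi)(\mu')\ge(L+\phi)(\theta)$. Hence $\mathrm EL(\mu')\ge L(\theta)-C\varepsilon^{5/2}$. We conclude that $L(\theta_0)\ge L(\theta)\ge\varepsilon(\kappa(\theta_0)-o(1))$. ■

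The next lemma bounds the distance between the exact innovation $\xi$ of the weights and the innovation $\varepsilon\xi^*$ prescribed by **QP**.

**Lemma 4.** Let $\delta>0$ be sufficiently small, and let $\varepsilon,\eta\le\delta^2$. Suppose that $\theta=\theta_t$ is within $\delta$ of $\Theta$. Then $a_t=a^*$ with probability one, $|\xi|+|\lambda|\le C\delta$, and $\lambda^i=0$ unless $|\omega^i(\theta)|\le C\delta$. Moreover, with $\theta'=\theta_{t+1}$,

$$\tfrac14\|\xi-\varepsilon\xi^*\|^2+\varepsilon\big(L(\theta)-\varepsilon\kappa(\theta)\big)\le\beta\,\mathrm E\big[L(\theta')-L(\theta)\big]+C\delta\big(\varepsilon^2+\mathrm E|\lambda|\big).\tag{11}$$

**Proof:** As in Lemma 3, any action that is drawn has $\theta\cdot g\ge W(\theta)$. By (10) and **F1**, it is $a^*$.

Choose $k$ with $v^k_t\ge c$. By Lemma 2 and (10), $|m_{t+1}-\theta|\le C\delta$. Then (8) at date $t+1$, together with (9), gives $Z^i(y)\le C\delta$ for all $i$ and $y$. Since $\mathrm EZ=\mathrm E\lambda\ge0$ and all outcomes have positive probability, $|Z|+|\lambda|\le C\delta$.

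Now $\xi=Z-\lambda+(q-1)\theta$ and $H(\theta)\theta=0$. Thus $\|\xi\|\le C\delta$, and $|\xi|\le C\delta$ by **F4**. If $\lambda^i(y)>0$ then $w^i_{t+1}(y)=0$, and so $|\omega^i(\theta)|\le C\delta$.

Put $\rho=\mathbf 1\cdot\xi$ and $\zeta=\xi-\rho\theta$. Normalizing $\mu'$ yields

$$\theta'-\theta=\zeta-\rho\zeta+\sum_i\lambda^i(e_i-\theta)+O\big(\delta|\xi|^2+\delta|\lambda|\big).\tag{12}$$

To prove (11), evaluate (6) at the first-best terms and substitute $W=W^0-L$. By **F4**, $\gamma\cdot d(\theta)\le\langle\xi,\xi^*\rangle$. Hence

$$\beta\,\mathrm E[W^0(\mu')-W^0(\theta)]-\varepsilon\langle\xi,\xi^*\rangle+\varepsilon L(\theta)\le\beta\,\mathrm E[L(\mu')-L(\theta)].$$

Because $|\omega(\theta)\cdot\lambda|\le C\delta|\lambda|$, the first term is $\frac12\|\xi\|^2+O(\delta\|\xi\|^2+\delta\,\mathrm E|\lambda|)$. Also,

$$\tfrac12\|\xi\|^2-\varepsilon\langle\xi,\xi^*\rangle=\tfrac12\|\xi-\varepsilon\xi^*\|^2-\varepsilon^2\kappa(\theta).$$

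It remains to replace $\mu'$ by $\theta'$. By (10), the subgradients of $W$ at $\theta$ and at $\theta'$ are within $C\delta$ of $\omega(\theta)$. So $|L(\theta')-L(\theta)|\le C\delta|\theta'-\theta|$, and also $L(\theta')\le C\delta^2$. Using $\mathrm E\rho=0$,

$$\mathrm E[L(\mu')-L(\theta')]=\mathrm E\big[\rho\,(L(\theta')-L(\theta))+(\mathbf 1\cdot\lambda)L(\theta')\big]=O\big(\delta\|\xi\|^2+\delta\,\mathrm E|\lambda|\big).$$

Since $\|\xi\|^2\le2\|\xi-\varepsilon\xi^*\|^2+C\varepsilon^2$, (11) follows for small $\delta$. ■

**Proof (Theorem 1):** By Lemma 3, only the upper bound on $L$ remains. Fix a compact subset of $\Theta^\circ$, a point $\theta_0$ in it, and a $\delta$ that is small relative to this subset.

Let $\theta$ maximize $L(\theta)-\delta|\theta-\theta_0|^2$ on $\Theta$. By (10), $|\theta-\theta_0|^2\le\eta/\delta\to0$. A point of $U$ supported by $\theta$ is Pareto optimal, and it is positive by (10). It therefore starts an efficient contract, to which Lemma 4 applies with $\lambda=0$ and $\theta'\in\Theta$.

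By maximality and (12),

$$\mathrm E[L(\theta')-L(\theta)]\le\delta\,\mathrm E\big[|\theta'-\theta_0|^2-|\theta-\theta_0|^2\big]\le C\delta\|\xi\|^2\le\tfrac14\|\xi-\varepsilon\xi^*\|^2+C\delta\varepsilon^2 .$$

Then (11) gives $L(\theta_0)\le L(\theta)\le\varepsilon(\kappa(\theta)+C\delta)$. Let $\beta\to1$, and then $\delta\to0$. ■

### 4.4 The relationship between SPFE and RD

**Theorem 2 (SPFE $\Longrightarrow$ RD).** Assume **A1–A4**. For each $\mu_0\in\Theta$, **RD** has a solution $(\mu_t)$, which is unique in law. Let $\beta\to1$, and take any efficient contracts with $v_0\to\omega(\mu_0)$. Then

$$\big(v_{\lfloor t/(1-\beta)^2\rfloor}\big)_{t\ge0}\ \Longrightarrow\ \big(\omega(\mu_t)\big)_{t\ge0}$$

in distribution, in the Skorokhod topology.

We work with normalized weights. Let $\rho^*=\mathbf 1\cdot\xi^*$, $\zeta^*=\xi^*-\rho^*\theta$ and $\psi(\theta)=-\mathrm E[\rho^*\zeta^*]$. By Itô's formula, $\theta=\mu/(\mathbf 1\cdot\mu)$ solves

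$$d\theta=\psi(\theta)\,dt+\sum_y\zeta^*(\theta,y)\,dB^y+\sum_i(e_i-\theta)\,d\Lambda^i,\qquad\theta\in\Theta,\tag{13}$$

where $d\Lambda=d\Gamma/(\mathbf 1\cdot\mu)$ and $\int\omega^i(\theta)\,d\Lambda^i=0$. Conversely, a solution of (13) gives a solution $\mu=I\theta$ of **RD**, where $dI=I(\sum_y\rho^*dB^y+\mathbf 1\cdot d\Lambda)$.

Notice that the theorem concerns continuation values. Near a participation constraint the co-state $\theta_t$ may leave a neighborhood of $\Theta$, and Lemma 4 then says nothing. We show first that such excursions are short and leave continuation values almost unchanged.

**Lemma 5.** Fix $\delta>0$. From any history at date $t$, let $\tau$ be the first date $u\ge t$ with $\mathrm{dist}(\theta_u,\Theta)\le\delta$. For $\beta$ close to one, $\mathrm E_t(\tau-t)\le C/\varepsilon$. Moreover,

$$\mathrm E_t\max_{t\le u\le\tau}|v_u-v_t|\to0\qquad\text{as }\beta\to1,$$

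uniformly over efficient contracts and histories.

**Proof:** Constants with subscript $\delta$ may depend on $\delta$. Consider a date $u<\tau$ with $a_u=a^*$ and $v_u^k>2\eta$, and write $\theta=\theta_u$. Since $v_u\ge0$,

$$\mathrm EW(\mu')\ge\mathrm E\mu'\cdot v_u\ge W(\theta).$$

Hence (6) implies

$$\theta\cdot g-\gamma\cdot d\le W(\theta)=\theta\cdot v_u\le\max_{v\in D}\theta\cdot v\qquad\text{for all }(g,d)\in C(a^*).$$

By **A4** and compactness, we can choose $(g,d,z)$ from a finite list, depending only on $\delta$, so that the inequality in **A4** has slack $c_\delta$. Since $z$ enforces $d$, (9) gives

$$\gamma\cdot d\le\mathrm E[\xi\cdot z]=\mathrm E[(Z-\lambda)\cdot z]+\mathrm E[q\,\theta\cdot z]\le C_\delta\,\mathrm E|Z|+\max_y\theta\cdot z(y).$$

It follows that $\mathrm E|Z|\ge c_\delta$. By (9), Jensen's inequality and $r_u\ge0$,

$$\mathrm E\big[q\,(|r_{u+1}|^2-|r_u|^2)\big]\ge\mathrm E\big[q\,|r_{u+1}-r_u|^2\big]\ge c_\delta .$$

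So some outcome raises $|r|^2$ by at least $c_\delta$. Call it *favorable*. At all other dates, designate any outcome as favorable.

By (8), $|r|\le C$. Choose an integer $n_\delta$ such that $n_\delta$ successive rises of this size are impossible, and divide $[t,\bar t)$ into blocks of length $n_\delta$. At the start of each block pick $k$ with $v^k\ge c$. For $\beta$ close to one, Lemma 2 *ii)* keeps $v^k>2\eta$ throughout the block.

With conditional probability at least $c'_\delta>0$, all outcomes in a block are favorable. If such a block begins no later than $\tau$, it contains either $\tau$ or an action other than $a^*$. By Lemma 2 *iii)*, the expected number of full blocks that begin no later than $\tau$ is at most $(1+\eta/\varepsilon)/c'_\delta$. Hence

$$\mathrm P_t(\tau\ge\bar t\,)\le C_\delta(\varepsilon+\eta)\to0 .$$

This bound holds at every history, so iterating it gives the first claim. For the second, apply Lemma 2 *iii)* at the first date at which $|v_u-v_t|$ exceeds a given level, truncated at $\bar t$, and use the boundedness of $v$. ■

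**Proof (Theorem 2):** Fix a horizon $T$ and a small $\delta$. Take $\beta$ so close to one that $\varepsilon,\eta\le\delta^4$, and that Lemma 5, applied with $\delta^2$, bounds the expected displacement by $\delta^2$.

*Step 1: removing the excursions.* An *excursion* lasts until the first date with $\mathrm{dist}(\theta_t,\Theta)\le\delta^2$. That date is *regular*. Dates remain regular until the first one with $\mathrm{dist}(\theta_t,\Theta)>\delta$, which begins the next excursion. Date zero begins an excursion, possibly empty.

Let $t_0<t_1<\cdots$ be the regular dates, and put $X_l=\theta_{t_l}$. Let $y_l,\xi_l,\lambda_l$ be the outcome and the realized terms of (4) at $t_l$. By Lemma 4, $y_l$ has law $p$ conditional on the past.

Suppose that an excursion begins at $t=t_l+1$ and ends at $\tau$. Let $s_l$ be the vector in (7) at date $t$. By Lemma 4 and (10), $\delta<|m_t-\theta_t|\le C\delta$. The lower bound and (7) give $|s_l|\ge c\delta$. Coordinate $k$ of (7), for an agent with $v_t^k\ge c$, gives $|s_l|\le C\delta$.

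Furthermore, $|\theta_\tau-m_\tau|\le C\delta^2$ by (10), and $\mathrm E_t|m_\tau-m_t|\le C\delta^2$ by Lemma 5. Thus

$$\mathrm E_t\Big|\theta_\tau-\theta_t-\sum_is_l^i(e_i-X_l)\Big|\le C\delta^2\le C\delta|s_l| .$$

In other words, a whole excursion acts like one more participation multiplier.

Set $s_l=0$ if no excursion begins at $t_l+1$, and let $\chi_l=\lambda_l+s_l$. With (12), we obtain

$$X_{l+1}-X_l=\zeta_l-\rho_l\zeta_l+\sum_i\chi^i_l(e_i-X_l)+R_l,\qquad\mathrm E|R_l|\le C\delta\,\mathrm E\big(|\xi_l|^2+|\chi_l|\big).\tag{14}$$

Here $\chi_l\ge0$, $|\chi_l|\le C\delta$, and $\chi_l^i=0$ unless $|\omega^i(X_l)|\le C\delta$.

*Step 2: two estimates.* Summing over $l\le T/\varepsilon^2$, define the finite quantities

$$Q=\mathrm E\sum_l|\xi_l-\varepsilon\xi^*(X_l,y_l)|^2,\qquad P=\mathrm E\sum_l|\chi_l| .$$

Sum (11) over these regular dates. By Lemma 3, its second term is at least $-\delta\varepsilon^2$ for $\beta$ close to one. The terms in $L$ telescope, except that each excursion adds at most $C\delta^2\le C\delta|s_l|$. Therefore

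$$Q\le C\delta(1+T+P).$$

Next, use the inequality

$$W^0(X_{l+1})-W^0(X_l)\le\omega(X_l)\cdot(X_{l+1}-X_l)+C|X_{l+1}-X_l|^2.$$

When $\chi^i_l>0$, we have $\omega(X_l)\cdot(e_i-X_l)=\omega^i(X_l)-W^0(X_l)\le-c$. The term $\zeta_l$ has conditional mean zero, and $R_l$ is bounded. Summing and using (14),

$$cP\le C+C\,\mathrm E\sum_l|\xi_l|^2+C\delta P\le C(1+T+Q)+C\delta P .$$

For small $\delta$ the two inequalities give

$$P\le C(1+T),\qquad Q\le C\delta(1+T).\tag{15}$$

*Step 3: passing to the limit.* Let $\delta=\delta(\beta)$ tend to zero slowly enough that the preceding estimates apply. With sums over $l<\lfloor t/\varepsilon^2\rfloor$, put

$$X(t)=X_{\lfloor t/\varepsilon^2\rfloor},\qquad\Lambda^\varepsilon(t)=\sum_l\chi_l,\qquad B^{\varepsilon,y}(t)=\varepsilon\sum_l\big(1_{\{y_l=y\}}-p(y)\big).$$

By (15) and Doob's inequality, $\zeta_l$ may be replaced by $\varepsilon\zeta^*(X_l,y_l)$ in the partial sums of (14). By the Cauchy–Schwarz inequality, $-\rho_l\zeta_l$ may be replaced by $-\varepsilon^2\rho^*\zeta^*$. By Doob's inequality again, this may be replaced by its conditional mean $\varepsilon^2\psi(X_l)$. The remainders have total expectation $O(\delta)$. Hence, uniformly on $[0,T]$,

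$$X(t)=X(0)+\int_0^t\psi(X)\,du+\sum_y\int_0^t\zeta^*(X_-,y)\,dB^{\varepsilon,y}+\sum_i\int_0^t(e_i-X_-)\,d\Lambda^{\varepsilon,i}+o_P(1).\tag{16}$$

The first integral is Lipschitz in $t$, and the second is a martingale with increments $O(\varepsilon)$. Both are therefore tight, with continuous limits. Lemma 2A in Appendix C and the bound on $P$ give the same property for $X$ and $\Lambda^\varepsilon$.

Let $(\theta,\Lambda,B)$ be a limit in distribution of $(X,\Lambda^\varepsilon,B^\varepsilon)$ along a subsequence. Future increments of $B^\varepsilon$ are independent of the past of the triple. So $B$ is a Brownian motion, with the covariance stated in Section 2, in the filtration of the limit.

Stochastic integrals converge jointly with their integrands and integrators when the integrators have uniformly bounded expected quadratic variation in their martingale parts and uniformly bounded expected variation in the rest (Kurtz and Protter, 1991, Theorem 2.2). This holds here, so the limit of (16) is (13). Step 1 gives $\theta\in\Theta$ and $\int|\omega^i(\theta)|\,d\Lambda^i=0$. Lemma 5 and (10) give $\theta(0)=\mu_0$. By Lemma 1A in Appendix C the law of the limit is unique, so the whole sequence converges.

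*Step 4: returning to calendar time.* By (15), the expected number of excursions that begin by date $T/\varepsilon^2$ is at most $C(1+T)/\delta$. By Lemma 5, their total length is $o_P(\varepsilon^{-2})$, and the largest displacement of $v$ within them has expectation $O(\delta)$. At regular dates $|v_{t_l}-\omega(X_l)|\le C\delta$. Since the limit of $X$ is continuous, $v_{\lfloor t/\varepsilon^2\rfloor}$ has the same limit as $\omega(X(t))$.

Finally, by Proposition 1 and **F1**, every point of $D$ is a limit of values of efficient contracts. Thus a solution of **RD** exists from every $\mu_0\in\Theta$. ■

## 5 RD and the long-run distribution of welfare

Theorem 2 covers horizons of order $(1-\beta)^{-2}$. To describe all later dates we require that private information move the relative weights in every direction.

**A5.** For each $\theta\in\Theta$, the vectors $\zeta^*(\theta,y)$, $y\in Y$, span $\{h:\mathbf 1\cdot h=0\}$.

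With independent signals, **A5** holds if, at each $\theta\in\Theta$, at least $n-1$ agents have a profitable deviation from the first best.

**Theorem 3 (RD $\Longrightarrow$ long run).** Assume **A1–A5**. The process (13) has a unique invariant distribution $\pi$, and its support is $\Theta$. There are $C,c>0$ such that, for every continuous $f:R^n\to R$ and every $T>0$,

$$\limsup_{\beta\to1}\ \sup\ \Big|\mathrm Ef(v_t)-\int f(\omega(\theta))\,\pi(d\theta)\Big|\le Ce^{-cT}\max_D|f| .$$

The supremum is over all efficient contracts and all dates $t\ge T/(1-\beta)^2$.

Notice that we do not need the contract to be Markovian, or to have an invariant distribution, for any given $\beta$.

**Proof:** Let $P_t(\theta,\cdot)$ be the law at time $t$ of the solution of (13) started at $\theta$. Theorem 2 allows any convergent sequence of initial values, so a diagonal argument shows that this law is weakly continuous in $\theta$. Uniqueness in law makes the solution a Markov process.

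We first show that it spends no time on the boundary. The semimartingale $\omega^i(\theta_t)$ has quadratic variation at rate $\mathrm E[(e_i\cdot H\zeta^*)^2]$. This rate is positive by **A5**, because

$$e_i\cdot H(e_i-\theta)=(e_i-\theta)\cdot H(e_i-\theta)>0.$$

By the occupation times formula, the time spent at $\omega^i=0$ is zero. So for each $\theta$ there is $t<1$ with $P_t(\theta,\Theta^\circ)>0$.

The set $\Theta^\circ$ is open in $\Delta$. It is connected, since $\omega$ followed by radial projection maps it homeomorphically onto the open simplex. In $\Theta^\circ$ the process is a uniformly elliptic diffusion with Lipschitz coefficients. When killed on leaving a smooth connected subdomain, such a diffusion has a continuous and strictly positive transition density (Friedman, 1964, Chapter 3).

Let $O$ be any open ball whose closure lies in $\Theta^\circ$. It follows that $P_2(\theta,O)>0$ for all $\theta$. By lower semicontinuity and compactness, this probability is bounded away from zero. Hence $P_3(\theta,\cdot)$ dominates a fixed positive multiple of Lebesgue measure on $O$.

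Doeblin's theorem now gives a unique invariant $\pi$, with $\|P_t(\theta,\cdot)-\pi\|_{TV}\le Ce^{-ct}$ for all $\theta$. Since $O$ was arbitrary and $\Theta^\circ$ is dense in $\Theta$, $\pi$ has full support.

For the last claim, condition on the history at date $t-\lfloor T/\varepsilon^2\rfloor$. The continuation is an efficient contract whose value is within $\eta$ of $D$. Any sequence of such continuations, with $\beta\to1$, has a subsequence whose initial values converge to some $\omega(\theta)$. Along it, by Theorem 2, the conditional expectation of $f(v_t)$ converges to $P_T(f\circ\omega)(\theta)$. The bound on $P_T-\pi$ completes the proof. ■

## 6 Related work

The use of cumulated multipliers as co-states is due to Marcet and Marimon (2011, 2019). Mele (2014) and Pavoni, Sleet and Messner (2018) extend it to private information, and the law of motion (4) belongs to that literature. Bloise and Siconolfi (2022) and Shen, Kübler and Zhou (2026) explain why, with public lotteries, the action must be chosen before the multipliers.

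Marimon, Messner and Pavoni (2011) and Cole and Kubler (2012) study the difficulty of recovering a contract from its weights when the frontier has flat parts. We avoid this difficulty by attaching weights to a given efficient contract. Theorem 2 shows that the choice among such contracts does not affect the limit.

Proposition 1 adapts the arguments of Abreu, Pearce and Stacchetti (1990), Fudenberg and Levine (1994), and Fudenberg, Levine and Maskin (1994). Assumption **A3(b)** is close to the identification of obedient agents in Rahman and Obara (2010). Hörner and Takahashi (2016) and Balseiro, Gurkan and Sun (2019) study rates of convergence of date-zero payoffs.

The closest antecedent of Theorem 1 is Sannikov (2007, 2008). In his continuous-time models with two parties, the cost of incentives is the variance of promises times the curvature of the frontier, and the second paper examines the case of a patient agent. Theorem 1 is a discrete-time, many-agent form of that idea. Our main contribution is Theorems 2 and 3, which describe exactly efficient contracts far beyond the horizon that matters for date-zero welfare.

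The long run of contracts with private information was studied by Green (1987), Thomas and Worrall (1990) and Atkeson and Lucas (1992), who find that inequality grows without bound. Atkeson and Lucas (1995), Phelan (1995) and Wang (1995) show that bounds on promises can restore non-degenerate stationary distributions. Foss, Shneer, Thomas and Worrall (2018) prove stability for two-agent risk sharing under limited commitment. These results hold for a fixed discount factor and rely mostly on a scalar promise or weight. Ours require patience, but they allow any number of interacting agents and identify the limiting law. We know of no earlier diffusion limit of this kind for optimal contracts.

The uniform law of Corollary 1 is the one that Drăgulescu and Yakovenko (2000) obtain from postulated random exchanges of money. Here the exchanges are derived from efficiency. On the technical side, Lemma 1A adapts the method of Lions and Sznitman (1984), and the use of an oscillation inequality for tightness follows Williams (1998).

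## 7 Concluding remarks

Under **A1–A4**, the two frictions have separate roles in a patient contract. Private information determines the covariance of the Pareto weights. Limited commitment determines their domain and the directions of reflection. Both can be computed from the one-period problem, and under **A5** they determine the long-run distribution of welfare.

Our proofs do not cover capital accumulation, persistent shocks, a continuum of effort levels, or an efficient effort profile that changes along the frontier. They also give no rate of convergence in Theorem 2. An extension to a rapidly mixing public state is the natural next step, since it would connect the results to the partnership with capital studied by Marcet and Marimon.

## APPENDIX

### Appendix A (Proof of Proposition 1)

By (3), penalties can be taken uniformly bounded. Contracts then form a compact set under pointwise convergence. Values are continuous, and constraints at histories of positive probability pass to the limit. Hence $U$ is closed.

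To mix two contracts, use after each history the conditional lottery over actions and the conditional averages of terms and penalties. The outcome does not change the conditional weights on the two contracts, so (2) and (3) are preserved. Hence $U$ is convex.

If $(g,d)\in C(a)$ and vectors $w(y)\in U\cap R^n_+$ satisfy (2), then $\varepsilon g+\beta\mathrm Ew\in U$. To see this, continue with a contract whose value dominates $w(y)$, and impose the difference as a penalty.

Now let $v\ge0$ be Pareto optimal in $U$. Keep the first period of a contract that delivers $v$, write each $w(y)$ as a Pareto optimal point minus a penalty, and repeat. The resulting promises are bounded and satisfy $v_t=\mathrm E_t[\varepsilon g_t+\beta w_{t+1}]$. They are therefore the values (1) of an efficient contract.

It remains to prove the first claim. Any compact subset of the interior of $V_+$ is contained in a set $O$, also inside that interior, which is the sum of a compact convex set and a closed ball. Let $\bar W(\theta)=\max_{v\in D}\theta\cdot v$. There is $h>0$ with $\theta\cdot v\le\bar W(\theta)-2h$ on $\Delta\times O$.

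For each $\theta\in\Delta$ there are terms in $C(a^*)$ and an enforcing $z$ with $\theta\cdot(g-z(y))\ge\bar W(\theta)$ for all $y$. Off $\Theta$ this is **A4**. On $\Theta$, take the first-best terms and $z=H\xi^*$, using **F4**. By compactness, a finite list of triples $(g,d,z)$ achieves $\bar W(\theta)-h$ for every $\theta$.

Let $v$ be Pareto optimal in $O$, with normal $\theta\in\Delta$. Take the corresponding triple and set

$$w(y)=v+\frac\varepsilon\beta\big(v-g+z(y)\big).$$

Then $v=\varepsilon g+\beta\mathrm Ew$, and (2) holds. Also $\theta\cdot(w(y)-v)\le-\varepsilon h$, while $|w(y)-v|=O(\varepsilon)$. The set $O$ contains a ball of fixed radius tangent at $v$, so $w(y)\in O$ for small $\varepsilon$, uniformly in $v$. Iterating this construction with penalties, as above, gives $O\subset U$. ■

### Appendix B (Some properties of $W^0$ and of QP)

By homogeneity $H(\theta)\theta=0$. By **A2(b)**, the kernel of $H(\theta)$ is exactly the line through $\theta$.

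**Proof of F1:** For $u\in V$ and small $h\in R^n$,

$$(\theta+h)\cdot u\le W^0(\theta+h)\le W^0(\theta)+h\cdot\omega(\theta)+C|h|^2.$$

Take $h$ to be a small multiple of $u-\omega(\theta)$. The second claim follows from **A2(a)** and compactness. ■

**Proof of F2:** The function $t\mapsto W^0(\tilde\theta+t(\theta-\tilde\theta))$ is convex on $[0,1]$, and its derivative increases by $\Phi$. Its second derivative is at least $c|\theta-\tilde\theta|^2$ on an initial interval of fixed length. This proves the inequality, and hence the bi-Lipschitz property. Each $v\in D$ is supported by some $\theta\in\Theta$, and each $\theta\in\Theta$ supports $V$ only at $\omega(\theta)$. Thus $\omega(\Theta)=D$. ■

**Proof of F3:** The left side equals

$$\big[\omega^i(\theta)-\omega^i(\tilde\theta)\big]-\big[W^0(\theta)-\theta\cdot\omega(\tilde\theta)\big]+(\theta-\tilde\theta)\cdot H(\theta)e_i .$$

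The second bracket is non-negative. The last term is $\omega^i(\theta)-\omega^i(\tilde\theta)+O(|\theta-\tilde\theta|^2)$. Apply **F2**. ■

**Proof of F4:** If $\xi\in S$ and $\|\xi\|=0$, then $\xi(y)=f(y)\theta$ for a real function $f$. Since $\theta\gg0$, $f$ belongs to every $S_i$, so $f=0$ by **A3(b)**. Uniform equivalence of norms follows by compactness.

By **A3(a)** and the Riesz representation, the polyhedron $\{\xi\in S:\langle\ell_j,\xi\rangle\ge d_j(\theta),\ j\in J\}$ has a point satisfying all inequalities strictly. Let $\xi^*$ be its element of least norm. It is continuous in $\theta$.

The Kuhn–Tucker conditions give $\xi^*=\sum_j\gamma_j^*\ell_j$, with $\gamma^*\ge0$ supported on the binding constraints. Hence $\gamma^*\cdot d(\theta)=\|\xi^*\|^2$. For any $\gamma\ge0$,

$$\gamma\cdot d(\theta)-\tfrac12\|\xi\|^2\le\tfrac12\|\xi^*\|^2-\tfrac12\|\xi-\xi^*\|^2,$$

so $\xi^*$ is the unique optimal $\xi$ in **QP**.

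By Carathéodory's theorem, $\gamma^*$ can be supported on linearly independent $\ell_j$. It then solves a non-singular Gram system, and so is bounded on $K$. This also shows that $\xi^*$ is a continuous selection from finitely many locally Lipschitz maps. Such a selection is locally Lipschitz (Hager, 1979). Homogeneity follows because $H$ has degree $-1$ and $d$ has degree zero. ■

### Appendix C (Some properties of RD)

**Lemma 1A.** Solutions of (13), and of **RD**, are pathwise unique and unique in law.

**Proof:** Let $(\theta,\Lambda)$ and $(\tilde\theta,\tilde\Lambda)$ have the same initial point and the same $B$. Near the diagonal,

$$\Phi=(\theta-\tilde\theta)\cdot\bar H(\theta,\tilde\theta)(\theta-\tilde\theta),$$

where $\bar H$, the average of $H$ on the segment, is $C^2$. The coefficients $\psi$ and $\zeta^*$ are Lipschitz. Hence the $dt$ terms in Itô's formula for $\Phi$ are at most $C|\theta-\tilde\theta|^2\le C\Phi$. Away from the diagonal the same bound follows by compactness.

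When $\Lambda^i$ increases, $\omega^i(\theta)=0\le\omega^i(\tilde\theta)$. By **F3**, the reflection contributes at most $C\Phi\,d\Lambda^i$, and the same holds for $\tilde\Lambda$. Thus, for $C$ large,

$$\exp\big(-C(t+\mathbf 1\cdot\Lambda_t+\mathbf 1\cdot\tilde\Lambda_t)\big)\,\Phi(\theta_t,\tilde\theta_t)$$

is a non-negative local supermartingale that starts at zero. Therefore $\theta=\tilde\theta$.

In Itô's formula for $W^0(\theta_t)$, the reflection term is $-W^0(\theta_t)\,\mathbf 1\cdot d\Lambda$. So $(\theta,B)$ determines $\mathbf 1\cdot\Lambda$, and then also $\Lambda$ and $\mu$. Pathwise uniqueness implies uniqueness in law by the Yamada–Watanabe theorem, in the general form of Kurtz (2007). ■

**Lemma 2A.** Let $X_l\in\Delta$ be within $\delta$ of $\Theta$, and let

$$X_{l+1}-X_l=\Psi_{l+1}-\Psi_l+\sum_i\chi_l^i(e_i-X_l),$$

with $\chi_l$ having the properties stated after (14). On an interval of indices $[l_0,l_1]$, put $h=\max_l|\Psi_l-\Psi_{l_0}|$ and $\bar\chi=\sum_{l_0\le l<l_1}|\chi_l|$. If $h$ and $\delta$ are sufficiently small, then

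$$\max_l|X_l-X_{l_0}|+\bar\chi\le C\sqrt{h+\delta}\;e^{C\bar\chi}.$$

**Proof:** Let $\widetilde X_l=X_l-(\Psi_l-\Psi_{l_0})$. This sequence lies in $K$, stays within $h$ of $X_l$, and has increments $\sum_i\chi^i_l(e_i-X_l)$. When $\chi_l^i>0$,

$$\omega^i(\widetilde X_l)-\omega^i(X_{l_0})\le C(h+\delta).$$

By **F3** and $|\chi_l|\le C\delta$, the numbers $\Phi_l=\Phi(\widetilde X_l,X_{l_0})$ satisfy

$$\Phi_{l+1}-\Phi_l\le C|\chi_l|(\Phi_l+h+\delta).$$

Gronwall's inequality and **F2** give the bound on $|\widetilde X_l-X_{l_0}|$, and hence on $|X_l-X_{l_0}|$. Finally, $W^0(\widetilde X_l)$ falls by at least $c|\chi_l|$ at each step, as in Step 2. So $\bar\chi\le C|\widetilde X_{l_1}-X_{l_0}|$. ■

In Step 3 of Theorem 2, $\Psi$ collects all terms of (16) other than the reflection. The factor $e^{C\bar\chi}$ is bounded in probability by (15). The lemma thus transfers the modulus of continuity of $\Psi$ to $X$ and $\Lambda^\varepsilon$.

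### Appendix D (Proofs for Section 3)

**Independent signals.** The space $S_i$ consists of mean-zero functions of $y_i$, so **A3(b)** holds. Independence also gives

$$\langle\xi,\xi'\rangle=\sum_iH_{ii}\,\mathrm E[\xi^i\xi'^i].$$

The least-norm problem of **F4** therefore separates across agents. Its solution has $H_{ii}\xi^{*i}$ equal to agent $i$'s minimum-variance deterring transfer, which proves (5).

For a vector $h$, the variance of $h\cdot\zeta^*$ is $\sum_i(h^i-h\cdot\theta)^2\tau_i^2/H_{ii}^2$. If $n-1$ of the $\tau_i$ are positive, it vanishes only when $h$ is a multiple of $\mathbf 1$. This is **A5**.

**Independent private values.** There is one action, $y$ is the profile of reports, and a deviation replaces one type by one false report. Given $\theta\in\Delta$ with support $I$, choose an allocation rule that maximizes weighted utility and uses only the reports of the agents in $I$.

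Following d'Aspremont and Gérard-Varet (1979), let $F^i(y_i)$ be the expected weighted utility of the other agents given $i$'s report, centered to have mean zero. Set

$$\theta^iz^i=F^i-\frac1{|I|-1}\sum_{k\in I\setminus\{i\}}F^k\quad(i\in I),\qquad z^i=0\quad(i\notin I),$$

and take $z=0$ if $|I|=1$. This scheme enforces truthful reporting, and $\theta\cdot z=0$. The left side of **A4** is then $W^0(\theta)$, which exceeds the right side when $\theta\notin\Theta$.

**Exponential utility.** Put $k_i=e^{-\alpha y_i}$, and represent the transfer $T_i$ by $h_i=e^{-\alpha T_i}$. The resource constraint $\prod_ih_i\ge1$ is convex. The payoffs $g^i=\mathrm Ek_i-\mathrm E[k_ih_i]$ and the deviation gains are affine in $h$. Equal sharing gives $g\gg0$, so **A1** holds.

Let $G(\mu)=(\prod_i\mu^i)^{1/n}$. Without the bounds on transfers, the unique first best and its value are

$$h_i=\frac{G(\mu)\,e^{-\alpha\bar y}}{\mu^ik_i},\qquad W^0(\mu)=(\mathbf 1\cdot\mu)\,\mathrm Ek_1-nG(\mu)\,\mathrm Ee^{-\alpha\bar y}.$$

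The individually rational weights correspond to the compact simplex of Section 3.2. For large $M$ the bounds are slack on a neighborhood of it, so they change neither $D$ nor $\Theta$. This gives **A2**.

The interim mean $\bar h(k)$ of $h_i$, given report $k$, is proportional to $k^{1/n-1}$ and so is strictly decreasing. For adjacent types $k<k'$, let

$$z^i(k')-z^i(k)=\tfrac12(k+k')\big(\bar h(k')-\bar h(k)\big),$$

and center $z^i$. These transfers make truthful reporting strictly optimal, which is **A3(a)**. Assumptions **A3(b)** and **A4** were shown above. Every agent gains by under-reporting income at the first best, so **A5** holds.

Finally, agent $i$'s deviation gains, and hence $\tau_i$, are proportional to $G(\mu)/\mu^i$. The entry $H_{ii}$ is proportional to $G(\mu)/(\mu^i)^2$. By symmetry the constants do not depend on $i$. Therefore $\tau_i/H_{ii}=\nu\mu^i$ for a common $\nu>0$. ■
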